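\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=0.8in]{geometry}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Pb}{\overline{P}}
\newcommand{\tmix}{t_{mix}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}

\title{The maximum slowdown of Markov chains under permutations and projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much the projection $\frac12(P+QPQ)$ of Choi, Hird and Wang can delay the convergence of a finite reversible Markov chain $P$, where $Q$ is an equi-probability involution. The projection never worsens the spectral gap or the one-step KL divergence. We show that these guarantees do not extend to mixing times, and we prove three pairs of matching bounds. First, if $P$ mixes in total variation in $r\ge2$ steps, then the largest possible mixing time after $k$ projections is of order $2^{k(r-1)}$. A card shuffle attains it from every initial state. Second, if $P$ has at most $n$ states and its stationarity-weighted KL divergence is at most $1/8$ after two steps, then the largest number of steps the projection can need in that divergence is $(\frac12+o(1))\log_2\log_2 n$. Third, for lazy chains and strictly positive $f$-divergences of polynomial growth, we find the largest ratio of mixing times up to constants. For uniform targets on at most $n$ states, it has order $\log n$ in total variation, $\log n/\log\log n$ in KL divergence and $\log\log n$ in $\chi^2$-divergence.
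\end{abstract}

\section{Introduction}

Given a finite transition matrix $P$ that is reversible with respect to $\pi$, and a $\pi$-preserving involution with permutation matrix $Q$, \citet{CHW} propose to sample from $\pi$ with the projection
\[
\Pb(Q)=\tfrac12(P+QPQ).
\]
They prove that it is at least as good as $P$ in spectral gap, in worst-case and average-case asymptotic variance, in one-step KL divergence and in KL contraction coefficient. For each of these criteria the weight $1/2$ is optimal, and further projections $R_1,R_2,\ldots$ can only help. Their examples also show large gains in relaxation time and in mixing time. The natural next result would be a general comparison of mixing times between $\Pb(Q)$ and $P$.

We find the best comparisons of this kind, and they allow a large loss. The reason is that $\Pb(Q)^s$ is an average of words in $P$ and $QPQ$. Fast mixing of $P$ is a statement about long runs of a single letter, and we construct chains in which each letter destroys the progress of the other.

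There are three groups of results. In Section \ref{sec:tv} we take $P$ with total variation mixing time $r\ge 2$. A mixture of relabelled copies of $P$ mixes, up to a constant, by the time it has selected the same copy $r$ times in a row. We construct a random walk on a symmetric group for which this is exact up to a constant, for all mixing weights simultaneously. Thus
\[
\tmix(P)=r,\qquad \tmix(\Pb(Q))\asymp 2^r,\qquad \tmix(R_k)\asymp 2^{k(r-1)}
\]
is possible, and nothing worse is. In this example the weight $1/2$ is the worst choice, up to a constant factor.

In Section \ref{sec:kl} we turn to the $\pi$-weighted KL divergence $D$, the criterion from which the projection is derived. The inequality $D(\Pb(Q))\le D(P)$ has no analogue at two steps. On $n$ states we prove that
\[
D(\Pb(Q)^s)\le D(P^2)+2\cdot4^{-s}\log_2 n,
\]
and we give an example, with $D(P^2)\to0$, in which both constants $2$ and $4$ are attained. A chain that mixes in two steps can therefore have a projection that needs about $\frac12\log_2\log_2 n$ steps.

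In Section \ref{sec:f} we consider lazy chains, and $f$-divergences for which $f\ge0$ vanishes only at $1$ and grows at most polynomially. With $\pi_{\min}=\min_x\pi(x)$, the largest factor by which projections can increase the mixing time is of order
\[
\int_0^{\ln(1/\pi_{\min})}\frac{dv}{\ln\big(2+e^{-v}f(e^v)\big)}.
\]
One projection attains it. So does the average over all $\pi$-preserving permutations, although that is the best projection sampler for the criteria above.

The examples are worst-case constructions. They contradict no theorem of \citet{CHW}, and they say nothing against the particular samplers tested there. We prove the lower bounds where they are stated. The upper bounds use standard tools and are proved in Section \ref{sec:proofs}.

\subsection{Related Work}

\citet{CW} extend the projection to averages over group actions and prove improvements in spectral gap and asymptotic variance. They also compare the mixing times of left, right and two-sided averages with one another. \citet{CLW} study kernels that resample within orbits. We are not aware of an earlier result on how far $\frac12(P+QPQ)$ can lag behind $P$.

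The closest work concerns the sensitivity of mixing times to other operations. \citet{DP} show that bounded changes of edge weights can alter the total variation mixing time by a factor $\log n/\log\log n$. \citet{HPa} obtain the optimal factor $\log n$, also for the lumping of pairs of states. \citet{H}, building on \citet{K}, obtains the optimal factor $\log\log n$ for the uniform mixing time. Section \ref{sec:f} borrows their idea of diverting a walk through a series of traps with tuned holding times. What is new there is that a projection produces the diversion, and that one construction gives the sharp factor for every $f$ in our class, including the KL divergence. The matching upper bound uses the spectral profile method of \citet{GMT} and an escape estimate in the spirit of \citet{HPb}.

For random walks on a group $G$, \citet{HK} obtain sensitivity by a factor $\log\log\log|G|$, again by means of traps. \citet{Ho} gives examples in which extra updates delay mixing, and \citet{CCGP} separate the entropy contraction of consecutive powers of a chain. The constructions of Sections \ref{sec:tv} and \ref{sec:kl} use no traps, and their slowdown is the same from every initial state.

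\section{Projection samplers as mixtures of relabelled chains}\label{sec:def}

Let $\mathcal X$ be a finite set with at least two elements, and let $\pi$ be a probability mass with full support. Write $\mathcal L(\pi)$ for the $\pi$-reversible transition matrices and $\mathcal G(\pi)$ for the group of permutations $g$ with $\pi\circ g=\pi$. The \emph{relabelled copies} of $P\in\mathcal L(\pi)$ are
\[
P_g(x,y):=P(gx,gy),\qquad g\in\mathcal G(\pi),
\]
and $\mathcal C(P)$ denotes their convex hull. Throughout, $Q$ and $Q_i$ are permutation matrices of involutions in $\mathcal G(\pi)$. If $Q$ corresponds to $\psi$, then $QPQ=P_\psi$. The samplers of \citet{CHW} are
\[
\Pb_\alpha(Q):=\alpha P+(1-\alpha)QPQ,\qquad \Pb(Q):=\Pb_{1/2}(Q),\qquad R_{k+1}:=\tfrac12(R_k+Q_kR_kQ_k),
\]
with $R_0=P$. Thus $R_k$ is a uniform mixture of $2^k$ relabelled copies, not necessarily distinct. When a finite list of involutions is used cyclically, $R_k$ has a limit $R_\infty$ that is invariant under each of them \citep[Theorem 4.1]{CHW}. If they generate $\mathcal G(\pi)$, this limit is
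\[
P_\star:=\frac1{|\mathcal G(\pi)|}\sum_{g\in\mathcal G(\pi)}P_g.
\]
By Jensen's inequality, $P_\star$ minimizes over $\mathcal C(P)$ every convex criterion that is invariant under relabelling.

We write $\log$ for the logarithm to base $2$ and $\ln$ for the natural logarithm. For a $\pi$-stationary transition matrix $M$, let
\[
d(M):=\max_x\|M(x,\cdot)-\pi\|_{TV},\qquad D(M):=\sum_{x,y}\pi(x)M(x,y)\log\frac{M(x,y)}{\pi(y)}.
\]
Here $D(M)$ is the quantity $D^\pi_{KL}(M\|\Pi)$ of \citet{CHW}, measured in bits. It is the mutual information between two consecutive states of the stationary chain. The corresponding mixing times are
\[
\tmix(M):=\min\{t\ge1:d(M^t)\le\tfrac14\},\qquad t_{KL}(M):=\min\{t\ge1:D(M^t)\le\tfrac14\}.
\]
Both $d$ and $D$ are convex and invariant under relabelling. For $\pi$-stationary $W_1,W_2,W_3$, the data processing inequality gives
\begin{equation}\label{eq:dp}
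d(W_1W_2W_3)\le d(W_2),\qquad D(W_1W_2W_3)\le D(W_2).
\end{equation}
We also use three standard facts from \citet{LP}. First, $d(M^k)\le(2d(M))^k$. Second, every eigenvalue $\lambda\ne1$ of $M$ satisfies $|\lambda|\le2d(M)$. Third, if the mean hitting time of a set is at most $u\in\mathbb N$ from every relevant state, then the hitting time exceeds $s$ with probability at most $2^{-\lfloor s/(2u)\rfloor}$.

\section{The maximum slowdown in total variation distance}\label{sec:tv}

Fix $r\ge2$ and a finite probability vector $a=(a_v)$. Draw indices independently from $a$, and let $\Theta$ be the first time at which the last $r$ draws agree. Put
\[
\theta_r(a):=\EE\,\Theta,\qquad G_r(u):=u^{-1}+u^{-2}+\cdots+u^{-r}.
\]

\begin{proposition}[Upper bound by the waiting time for a run]\label{prop:tv}
We have $1/\theta_r(a)=\sum_{v:\,a_v>0}1/G_r(a_v)$. If $P\in\mathcal L(\pi)$ satisfies $\tmix(P)\le r$ and $g_v\in\mathcal G(\pi)$, then
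\[
\tmix\Big(\sum_va_vP_{g_v}\Big)\le45\,\theta_r(a).
\]
\end{proposition}

This bound discards all progress made outside one complete run. We now show that it cannot be improved beyond the constant.

\subsection{A card shuffle that attains the upper bound}

\begin{theorem}\label{thm:tv}
Let $r\ge2$, $m\ge1$ and $\Gamma=\mathbb Z_2^m$. There are a symmetric, positive-semi-definite random walk $P$ on a symmetric group $\mathfrak S_q$, and inner automorphisms $(\psi_v)_{v\in\Gamma}$ with $\psi_u\circ\psi_v=\psi_{u+v}$, such that $\tmix(P)=r$ and
\[
\tmix\Big(\sum_{v\in\Gamma}a_vP_{\psi_v}\Big)\ge\tfrac12\,\theta_r(a)
\]
for every probability vector $a$ on $\Gamma$. Each of these mixtures is a random walk on $\mathfrak S_q$, so its distance to stationarity does not depend on the initial state.
\end{theorem}

For $m=1$ the idea is as follows. Some cards lie on a square table, and all the others form a large stock. A step of $P$ replaces the cards in certain rows with cards from the stock and permutes the columns. After $r$ such steps, every row has been replaced with high probability. A step of $QPQ$ does the same with rows and columns exchanged. It therefore scatters the rows that $P$ was about to clear.

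\begin{proof}
\emph{Construction.} Set $K=2^m$, $S=2K^r$ and $b=8r^2$. Let $\Omega=\{1,\ldots,b\}$ be a set of labels, and let $\mathcal A=\Omega^{2S}$ and $N=|\mathcal A|=b^{2S}$. For $\omega\in\Omega$, let $\mathcal A_\omega$ consist of the strings in $\mathcal A$ that contain $\omega$ among their first $r-1$ letters. Then
\begin{align}
\mathcal A_{\omega_1}\cap\cdots\cap\mathcal A_{\omega_r}&=\emptyset&&\text{if }\omega_1,\ldots,\omega_r\text{ are distinct},\label{eq:empty}\\
|\mathcal A_{\omega_1}\cap\cdots\cap\mathcal A_{\omega_k}|&\ge b^{-k}N&&\text{if }k\le r-1.\label{eq:large}
\end{align}
The \emph{table} is the array $\mathcal A^\Gamma$, which has $n_0=N^K$ positions $i=(i_u)_{u\in\Gamma}$. Add a \emph{stock} of further positions, so that there are $q=n_0^3$ in total. Note that $(r+1)n_0^2/q\le1/16$. A state is a bijection $x$ from $q$ cards to the positions. We name the cards by the positions, so that $\mathcal X=\mathfrak S_q$, and we take $\pi$ uniform.

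The $(v,\omega)$-\emph{slab} is the set of table positions with $i_v\in\mathcal A_\omega$. Let $\mathcal H_{v,\omega}$ be the group of permutations of the positions that act on this slab by
\[
(i_u)_u\mapsto(\sigma_u(i_u))_u,\qquad \sigma_v=\mathrm{id},\quad \sigma_u\in\mathrm{Sym}(\mathcal A)\ \text{ for }u\ne v,
\]
and that permute all other positions arbitrarily. A \emph{step along axis $v$} picks $\omega\in\Omega$ and then $h\in\mathcal H_{v,\omega}$ uniformly, and moves from $x$ to $hx$. The permutations $\sigma_u$, $u\ne v$, are then independent and uniform.

Let $P$ be the step along axis $0$. It is an average of orthogonal projections, hence symmetric and positive-semi-definite. Let $\tau_v$ fix the stock and act on the table by $(\tau_vi)_u=i_{u+v}$, and put $\psi_v(x)=\tau_vx\tau_v$. Since $\tau_v\mathcal H_{0,\omega}\tau_v=\mathcal H_{v,\omega}$, the copy $P_{\psi_v}$ is the step along axis $v$.

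\emph{The chain $P$ mixes in $r$ steps.} The first $r$ labels are distinct with probability at least $1-r^2/(2b)=15/16$. Condition on distinct labels and on all the permutations $\sigma_u$. Each step can be carried out as follows. Rearrange the slab and pick up all other cards. Refill the vacant table positions one at a time, each with a uniform card among those not on the table. Place the remaining cards in the stock in uniform order.

For each refill, first draw a card uniformly from all $q$ cards, and redraw only if it is already on the table. There are at most $rn_0$ refills, so a redraw occurs with probability at most $rn_0^2/q$. At each step, a slice $\{i:i_0=c\}$ is either mapped to itself or refilled entirely. By \eqref{eq:empty}, every slice is refilled at least once. In the absence of redraws, the final table is therefore a fixed selection of $n_0$ of the independent first draws. The law of $n_0$ independent draws is within $n_0^2/q$ of the law of the table under $\pi$. Given the table, the stock is in uniform order, as it is under $\pi$. Hence
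\[
d(P^r)\le\tfrac1{16}+(r+1)n_0^2/q\le\tfrac18.
\]

\emph{Without a run of length $r$, some card stays on the table.} Let $M=\sum_va_vP_{\psi_v}$ and $s\le S$. The chain $M$ draws its axes independently from $a$. Call a card a \emph{survivor} if it has been in the chosen slab at every step so far. The positions of the survivors form a box $\prod_uA_u$, with $A_u=\mathcal A$ initially. A step along axis $v$ with label $\omega$ replaces $A_v$ by $A_v\cap\mathcal A_\omega$, and replaces $A_u$ by $\sigma_u(A_u)$ for $u\ne v$.

Condition on the first $s$ axes and labels, and suppose that $\Theta>s$. Cut the steps into maximal runs along a common axis. Each run has length at most $r-1$. Consider a run of length $k$ along axis $v$ that starts after $t$ steps. At its start, $A_v$ is uniform among the subsets of $\mathcal A$ of its size, even given the earlier sizes of all sides. Indeed, either $t=0$ and $A_v=\mathcal A$, or $A_v$ has just been moved by a fresh uniform permutation. By \eqref{eq:large}, the size of $A_v$ at the end of the run is hypergeometric with some mean $\nu\ge b^{-k}|A_v|$. Its variance is at most $\nu$, so it falls below $\nu/2$ with probability at most $4/\nu$. In that case we say that the run fails.

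If no earlier run has failed, then by induction all sides have size at least $(2b)^{-t}N$ when the run starts. Therefore $\nu\ge(2b)^{-S}N\ge16^S$. The probability that any run fails is at most $4S\,16^{-S}\le1/16$. If none fails, there is a survivor at time $s$.

Under $\pi$, the probability that any of the $n_0$ cards initially on the table lies on the table is at most $n_0^2/q\le1/16$. We conclude that
\begin{equation}\label{eq:survive}
d(M^s)\ge\PP(\Theta>s)-\tfrac18,\qquad s\le S.
\end{equation}

\emph{Conclusion.} Taking $M=P$ and $s=r-1$ in \eqref{eq:survive} shows that $\tmix(P)=r$. For general $a$, put $s=\tmix(M)$. If $s\le S$, then \eqref{eq:survive} gives $\PP(\Theta>s)\le1/2$. Disjoint blocks of $s$ draws are independent, so $\PP(\Theta>js)\le2^{-j}$ and $\theta_r(a)\le2s$. If $s>S$, then Proposition \ref{prop:tv} gives $\theta_r(a)\le G_r(\max_va_v)\le G_r(1/K)\le S<s$.
\end{proof}

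\subsection{Consequences for alternating projections and for the choice $\alpha=1/2$}

For the uniform vector on $2^k$ indices, Proposition \ref{prop:tv} gives $\theta_r=1+2^k+\cdots+2^{k(r-1)}$. In Theorem \ref{thm:tv}, let $Q_0,\ldots,Q_{m-1}$ correspond to a basis of $\Gamma$. Then $R_k$ is the uniform mixture over the span of the first $k$ basis vectors.

\begin{corollary}[The cost of $k$ projections]\label{cor:k}
Let $r\ge2$ and $k\ge1$. The supremum of $\tmix(R_k)$, over all finite reversible $P$ with $\tmix(P)\le r$ and all choices of involutions, lies between
\[
\tfrac12\cdot2^{k(r-1)}\qquad\text{and}\qquad90\cdot2^{k(r-1)}.
\]
For each $m$, a single chain and a single sequence of involutions attain the lower bound for all $k\le m$.
\end{corollary}

The involutions in the example commute, so $R_m=R_\infty$. Hence $\tmix(R_\infty)$ has no bound in terms of $\tmix(P)$ alone, even when $\tmix(P)=2$.

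For $a=(\alpha,1-\alpha)$ with $\alpha\ge1/2$, we have $G_r(\alpha)/2\le\theta_r(a)\le G_r(\alpha)$. This gives the following counterpart to Corollaries 3.1 and 3.2 of \citet{CHW}.

\begin{corollary}[The weight $1/2$ can be the worst]\label{cor:alpha}
In the example with $m=1$, for every $\alpha\in[1/2,1]$,
\[
\tfrac14\sum_{k=1}^r\alpha^{-k}\le\tmix(\Pb_\alpha(Q))=\tmix(\Pb_{1-\alpha}(Q))\le45\sum_{k=1}^r\alpha^{-k}.
\]
\end{corollary}

\begin{remark}[Laziness]
The exponential gap is not caused by the absence of holding. A survivor at time $s$ is a survivor at all earlier times, so \eqref{eq:survive} and the lower bound of Theorem \ref{thm:tv} also hold for $(I+M)/2$. Passing to the lazy version increases the upper bounds by at most a constant factor.
\end{remark}

\begin{remark}[Small changes of weights]
Let $m=1$, fix $\eta\in(0,1)$ and put $\alpha=(1+\eta)/2$. The entries of $\Pb_\alpha(Q)$ are within factors $1\pm\eta$ of those of $\Pb(Q)$, while the two mixing times differ by a factor of order $(1+\eta)^r$. Since $\log\log|\mathfrak S_q|\asymp2^r\log r$, this factor is a power of $\log\log|\mathfrak S_q|$. It exceeds the triple logarithm of \citet{HK}, although they use only transpositions and our generating sets are much larger.
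\end{remark}

\section{The maximum slowdown in the $\pi$-weighted KL divergence}\label{sec:kl}

Proposition 3.3 of \citet{CHW} states that $D(\Pb(Q))\le D(P)$, so $t_{KL}(P)=1$ implies $t_{KL}(\Pb(Q))=1$. For the $\pi$-weighted $\chi^2$-divergence the comparison holds at all times $s$, because that divergence equals the convex function $\mathrm{Tr}(M^{2s})-1$ of $M\in\mathcal L(\pi)$. In this section we determine what remains of the KL comparison at two steps.

\begin{proposition}[Upper bound from two steps]\label{prop:kl}
Let $P\in\mathcal L(\pi)$ and $n=|\mathcal X|$. For every $Q$ and every $s\ge1$,
\[
D(\Pb(Q)^s)\le D(P^2)+2\cdot4^{-s}\log n.
\]
\end{proposition}

\subsection{A linear example that attains the upper bound}

\begin{theorem}\label{thm:kl}
For every integer $K\ge4$ there are an ergodic symmetric $P$ on $n=2^{4^K}$ states and an involution $Q$ such that $D(P^2)\le2^{-K}$ and
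\[
D(\Pb(Q)^s)\ge2\cdot4^{-s}\log n-s(3K+1),\qquad1\le s\le K.
\]
\end{theorem}

\begin{proof}
Let $\mathbb F$ be the field with $2^{2^K}$ elements, and let
\[
\mathcal X=\bigotimes_{j\in\mathbb Z_K}\mathbb F^2
\]
with $\pi$ uniform. This space has dimension $2^K$, so $\log n=4^K$. As $3K\le2^K$, we may choose $\Omega\subseteq\mathbb F$ with $8^K$ elements. For $\omega\in\Omega$, let $U_{j,\omega}$ be the subspace obtained by replacing the $j$-th factor with the line spanned by $(1,\omega)$. Let $\rho_c$ be the linear involution that permutes the factors by $j\mapsto c-j$.

A step of $P$ picks $\omega\in\Omega$ and then $u\in U_{0,\omega}$ uniformly, and moves from $x$ to $\rho_0x+u$. The matrix $P$ is symmetric because $\rho_0$ is an involution that preserves $U_{0,\omega}$. Let $Q$ correspond to $\rho_1$. Since $\rho_1\rho_0\rho_1=\rho_2$, a step of $QPQ$ moves from $x$ to $\rho_2x+u$, with $u$ uniform in $U_{1,\omega}$.

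Two steps of $P$ add to $x$ a uniform element of $U_{0,\omega}+U_{0,\omega'}$. This subspace is all of $\mathcal X$ unless $\omega=\omega'$. So $P$ is ergodic, and convexity gives $D(P^2)\le8^{-K}\log n=2^{-K}$.

Now run $\Pb(Q)$ for $s\le K$ steps from $X_0\sim\pi$. Let $Y$ record the choices between $P$ and $QPQ$, together with the labels. Its entropy is $\mathrm H(Y)=s(3K+1)$. With probability $2^{1-s}$ the choices alternate. In that case, given $X_0$ and $Y$, the state $X_s$ is uniform on a coset of $\sum_{j\in J}U_{j,\omega(j)}$ for some labels $\omega(j)$, where
\[
J=\begin{cases}\{0,-1,\ldots,1-s\}&\text{if the last step used }P,\\ \{1,2,\ldots,s\}&\text{if the last step used }QPQ.\end{cases}
\]
This follows by induction. The map $j\mapsto2-j$ sends the first set to $\{2,\ldots,s+1\}$, and the new step adds the index $1$. The map $j\mapsto-j$ sends the second set to $\{-1,\ldots,-s\}$, and the new step adds the index $0$.

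The $s$ indices in $J$ are distinct modulo $K$. The quotient of $\mathcal X$ by $\sum_{j\in J}U_{j,\omega(j)}$ is thus a tensor product of $s$ spaces of dimension one and $K-s$ spaces of dimension two. Its dimension is $2^{K-s}$, so the coset has entropy $(1-2^{-s})\log n$. For all other values of $Y$, we bound the entropy by $\log n$. Hence
\[
\mathrm H(X_s\mid X_0)\le\mathrm H(Y)+\mathrm H(X_s\mid X_0,Y)\le s(3K+1)+(1-2^{1-s}2^{-s})\log n.
\]
The result follows from $D(\Pb(Q)^s)=\log n-\mathrm H(X_s\mid X_0)$.
\end{proof}

\begin{corollary}[From two steps to $\frac12\log\log n$ steps]\label{cor:kl}
Over all reversible $P$ on at most $n$ states with $D(P^2)\le1/8$, and all $Q$, the maximum of $t_{KL}(\Pb(Q))$ is
\[
\tfrac12\log\log n+O(\log\log\log n)\qquad\text{as }n\to\infty.
\]
\end{corollary}

\begin{proof}
Proposition \ref{prop:kl} gives the upper bound $\lceil\frac12\log\log n\rceil+2$. For the lower bound, apply Theorem \ref{thm:kl} with $K=\lfloor\frac12\log\log n\rfloor$ and $s=K-\lceil\log K\rceil-1$. Then $D(\Pb(Q)^s)\ge8K^2-K(3K+1)>1/4$.
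\end{proof}

\section{The maximum slowdown of lazy chains under $f$-divergences}\label{sec:f}

We now bound the ratio of mixing times in terms of $L:=\ln(1/\pi_{\min})$. In this section the initial state is the worst one, and the chains are \emph{lazy}, meaning that $P(x,x)\ge1/2$ for all $x$.

Let $f:[0,\infty)\to[0,\infty)$ be convex, vanish only at $1$, and grow at most polynomially. Fix $0<\varepsilon\le f(3/4)$. The constants $c,C>0$, and those implicit in $\asymp$, depend only on $f$ and $\varepsilon$. Define
\[
D_f(\nu\|\pi):=\sum_y\pi(y)f\Big(\frac{\nu(y)}{\pi(y)}\Big),\qquad t_f(M):=\min\Big\{t\ge1:\max_xD_f(M^t(x,\cdot)\|\pi)\le\varepsilon\Big\}.
\]
Since $f(u)\ge f(\min\{u,1\})$, Jensen's inequality gives $D_f(\nu\|\pi)\ge f(1-\|\nu-\pi\|_{TV})$. The function $f$ is strictly decreasing on $[0,1]$, so $\tmix(M)\le t_f(M)$. For $u\ge1$, put
\[
\ell(u):=\ln\Big(2+\frac{f(u)}u\Big),\qquad\kappa_f(L):=\int_0^L\frac{dv}{\ell(e^v)}.
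\]
By convexity, $f(u)/u$ is non-decreasing on $[1,\infty)$. Hence $\ell$ is non-decreasing, with $\ln2\le\ell(u)\le C(1+\ln u)$, and $\kappa_f$ is concave. In particular $\kappa_f(\lambda L)\le\lambda\kappa_f(L)$ for $\lambda\ge1$. Comparing the integral with a sum gives, for each fixed $B>1$,
\begin{equation}\label{eq:sum}
\sum_{j=1}^J\frac1{\ell(B^j)}\asymp\kappa_f(J),\qquad J\ge1,
\end{equation}
where the constants also depend on $B$.

\begin{proposition}[Upper bound for all projection samplers]\label{prop:f}
If $P\in\mathcal L(\pi)$ is lazy and ergodic, then every $M\in\mathcal C(P)$ satisfies
\[
t_f(M)\le C\,\kappa_f(L)\,t_f(P).
\]
\end{proposition}

\subsection{An example on a tree that attains the upper bound}

\begin{theorem}\label{thm:f}
For every sufficiently large $J$, the following hold.
\begin{itemize}
\item (One projection, and the full average) There are a lazy ergodic reversible $P$ on $J^2+1$ states, with $L\asymp J$, and an involution $Q$ such that both $M=\Pb(Q)$ and $M=P_\star$ satisfy
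\[
t_f(M)\ge\tmix(M)\ge c\,\kappa_f(L)\,t_f(P).
\]
\item (Uniform target) The same inequalities for $M=\Pb(Q)$ hold for a lazy ergodic symmetric $P$ on $n$ states, with $L=\ln n\asymp J$.
\end{itemize}
\end{theorem}

Under $P$, each of $J$ traps has a private route to a heavy root, so the chain meets at most one trap on its way there. The involution links each route to the traps of all lower levels.

\begin{proof}
\emph{Construction.} Choose a constant $B$ so large that $4\cdot6^j\ell(B^j)\le B^j$ for all $j\ge1$. Put
\[
\ell_j=\ell(B^j),\qquad T=J^3,\qquad T_j=5\lceil T/\ell_j\rceil.
\]
The sequence $T_j$ is non-increasing. For large $J$ and $1\le j\le J$,
\[
J\le5T/\ell_j\le T_j\le10T/\ell_j\le15T.
\]
The states are a root $o$ and the pairs $(i,j)\in\{1,\ldots,J\}^2$. We call $z_j=(j,j)$ a \emph{trap}. Let $w(i,j)=2^{-\min\{i,j\}}3^{-\max\{i,j\}}$, and let $\pi$ be proportional to the masses
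\[
\mu(o)=4T,\qquad\mu(z_j)=T_j\,w(z_j),\qquad\mu(i,j)=w(i,j)\quad(i\ne j).
\]
The traps have total mass at most $3T$, and the off-diagonal states at most $1$. Therefore
\begin{equation}\label{eq:pi}
\pi(o)\ge\tfrac12,\qquad 2/\pi(z_j)\le4\cdot6^j\ell_j\le B^j,\qquad L\asymp J.
\end{equation}

We arrange the states in a tree whose $j$-th branch consists of the pairs $(i,j)$. This branch contains the path $o,(1,j),(2,j),\ldots,z_j$, and each $(i,j)$ with $i>j$ is a leaf attached to $z_j$. Give the edge from $x$ to its parent the conductance $w(x)/4$. For neighbours $x,y$, let $P(x,y)$ be the conductance of $\{x,y\}$ divided by $\mu(x)$, and put the remaining probability on the diagonal. The chain is reversible, and it moves as follows.
\begin{itemize}
\item A leaf moves to its trap with probability $1/4$.
\item A state $(i,j)$ with $i<j$ moves to its parent with probability $1/4$, and to $(i+1,j)$ with probability $1/8$.
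\item The trap $z_j$ is left with probability at most $3/(8T_j)$, and the root with probability at most $1/(64T)$.
\end{itemize}
Thus $P$ is lazy and ergodic. Let $Q$ correspond to the involution $\psi$ that fixes $o$ and exchanges $(i,j)$ with $(j,i)$.

\emph{The projected chains are slow.} The masses of the traps are distinct, are smaller than $\mu(o)$, and have numerators divisible by $5$ in lowest terms. An off-diagonal mass has numerator $1$ and determines $\{i,j\}$. So the level sets of $\pi$ are exactly the orbits of $\psi$. For both $M=\Pb(Q)$ and $M=P_\star$, and for every level set $\Lambda$, it follows that
\[
M(x,\Lambda)=\tfrac12\big(P(x,\Lambda)+P(\psi(x),\Lambda)\big).
\]
In particular, the sequence of level sets visited by $M$ is a Markov chain. It leaves $\{(i,j),(j,i)\}$, where $i<j$, with probability $5/16$, and it moves from there to $z_i$ with probability $1/8$.

Give $(i,j)$ the height $\min\{i,j\}$, and give $o$ the height $0$. The height changes by at most one per step. Starting from $z_J$, the chain $M$ therefore reaches every height $i\in\{1,\ldots,J\}$ before the hitting time $\tau_o$ of the root. On reaching height $i$, it is either at $z_i$ or makes its next change of level set into $z_i$ with probability $2/5$. It then stays there for a mean time of at least $8T_i/3$. Hence $\EE_{z_J}\tau_o\ge\sum_iT_i$.

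On the other hand, $M^{\tmix(M)}(x,o)\ge1/4$ for all $x$, so $\EE_{z_J}\tau_o\le4\,\tmix(M)$. By \eqref{eq:sum} and \eqref{eq:pi},
\begin{equation}\label{eq:slow}
\tmix(M)\ge T\sum_{i=1}^J\frac1{\ell_i}\ge c\,T\kappa_f(L).
\end{equation}

\emph{Hitting times of $P$.} On a tree, the mean time to go from $x$ to its parent equals the mass of the subtree rooted at $x$ divided by the conductance of the edge. This time is $4$ for a leaf. For $(i,j)$ with $i\le j$, the subtree has mass at most $2w(i,j)+2T_jw(z_j)$, so the time is at most $8+8T_j2^{i-j}$. Summing along the branch gives, for $x$ in branch $j$,
\[
\EE_x\tau_o\le4+8j+16T_j\le28T_j.
\]
Let $s=AT$, where the integer constant $A$ is chosen below. Then
\begin{equation}\label{eq:tail}
\PP_x(\tau_o>s)\le\delta_j:=2\cdot2^{-A\ell_j/560}.
\end{equation}
Let $\sigma$ be the hitting time of $\{o,z_j\}$. Along the path the first coordinate has drift $-1/8$, so $\EE_x\sigma\le8J$. For large $J$ this gives
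\begin{equation}\label{eq:sigma}
\PP_x(\sigma>s)\le2^{-\lfloor J^2/16\rfloor}\le\pi_{\min}.
\end{equation}
Finally, $P$ is positive-semi-definite, so $P^u(o,o)\ge\pi(o)\ge1/2$ for all $u$. From every state the root is hit within $56T_1\le840T$ steps with probability at least $1/2$. Thus $P^{840T}(x,o)\ge1/4$ for all $x$, and Doeblin's argument gives
\begin{equation}\label{eq:doeblin}
d(P^s)\le(3/4)^{\lfloor A/840\rfloor}.
\end{equation}

\emph{The chain $P$ is fast.} Let $h=P^s(x,\cdot)/\pi$, with $x$ in branch $j$. By reversibility, $P^u(z,y)/\pi(y)\le1/\pi(z)$ for all $u,y,z$. Apply this with the strong Markov property, first at $\sigma$ and then at $\tau_o$. By \eqref{eq:sigma} and \eqref{eq:tail},
\[
h\le1/\pi(z_j)+1,\qquad h\le2+k,
\]
where $k(y)=\PP_x(X_s=y,\ \tau_o>s)/\pi(y)$ satisfies $\pi(k)\le\delta_j$. We use only the weaker bounds
\begin{equation}\label{eq:h}
h\le2/\pi(z_j)\le B^j,\qquad h\le3+k.
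\end{equation}
On $\{h>6\}$ we have $h\le2k$ and $f(h)\le e^{\ell_j}h$. On $\{h\le6\}$, convexity gives $f(h)\le C|h-1|$. Therefore
\[
D_f(P^s(x,\cdot)\|\pi)\le2\delta_je^{\ell_j}+C\pi(|h-1|)\le2\delta_je^{\ell_j}+2Cd(P^s).
\]
For $x=o$ we have $h\le2$, and only the second term is present. Since $\ell_j\ge\ln2$, both terms tend to zero as $A\to\infty$, uniformly in $j$ and $J$, by \eqref{eq:tail} and \eqref{eq:doeblin}. Choose $A$ so that their sum is at most $\varepsilon/2$. Then $t_f(P)\le AT$, which with \eqref{eq:slow} proves the first item.

\emph{Uniform target.} Replace each state $x$ by the $6^J\mu(x)$ states $(x,a)$, noting that this number is an integer. The new space has $n$ states, with $6^J\le n\le8T6^J$. Define
\[
\widetilde P\big((x,a),(y,a')\big)=\tfrac12\mathbf 1_{\{(x,a)=(y,a')\}}+\frac{(P-\frac12I)(x,y)}{6^J\mu(y)},\qquad\widetilde\psi(x,a)=(\psi(x),a).
\]
The matrix $\widetilde P$ is symmetric, lazy and ergodic. The first coordinate evolves as $P$ under $\widetilde P$, and as $\Pb(Q)$ under the projection of $\widetilde P$. So \eqref{eq:slow} still holds.

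Unless all $s$ steps use the first term of $\widetilde P$, the second coordinate is uniform given the first. The density of $\widetilde P^s((x,a),\cdot)$ at $(y,a')$ thus differs from $h(y)$ by at most $n2^{-s}$, which tends to zero as $J\to\infty$. For large $J$ this density satisfies \eqref{eq:h}, and its $\ell^1$ distance to $1$ is at most $2d(P^s)+n2^{-s}$. The preceding argument gives $t_f(\widetilde P)\le AT$.
\end{proof}

Evaluating $\kappa_f$ for common choices of $f$ gives the following.

\begin{corollary}\label{cor:f}
Over all lazy ergodic symmetric $P$ on at most $n$ states and all $Q$, the supremum of $t_f(\Pb(Q))/t_f(P)$ has order $\kappa_f(\ln n)$ as $n\to\infty$. In particular:
\begin{center}
\begin{tabular}{lll}
\toprule
Divergence & $f(u)$ & Maximum slowdown\\
\midrule
Total variation & $|u-1|/2$ & $\log n$\\
Squared Hellinger & $(\sqrt u-1)^2$ & $\log n$\\
Kullback--Leibler & $u\ln u-u+1$ & $\log n/\log\log n$\\
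$\chi^2$, and $\ell^p$ for $1<p<\infty$ & $|u-1|^p$ & $\log\log n$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\section{Proofs of results}\label{sec:proofs}

Here we prove the three upper bounds.

\subsection{Proof of Proposition \ref{prop:tv}}

The formula for $\theta_r(a)$ is classical, and we recall the martingale proof of \citet{Li}. Fix $v$ with $a_v>0$. Before each draw, a new gambler arrives with one unit and repeatedly stakes the whole fortune on $v$ at fair odds. At time $\Theta$, the gamblers together hold $G_r(a_v)$ if the final run consists of $v$, and they hold nothing otherwise. The increments are bounded up to time $\Theta$, which has finite mean. Optional stopping gives
\[
\EE\,\Theta=G_r(a_v)\,\PP(\text{the final run consists of }v).
\]
Dividing by $G_r(a_v)$ and summing over $v$ proves the formula.

Let $M=\sum_va_vP_{g_v}$ and $s=\lceil8\theta_r(a)\rceil\le9\theta_r(a)$. Then $M^s$ is the expectation of a random product of $s$ copies. When $\Theta\le s$, this product contains a factor $P_{g_v}^r$, so by \eqref{eq:dp} its distance $d$ is at most $1/4$. Convexity and Markov's inequality give $d(M^s)\le1/4+1/8$. Hence $d(M^{5s})\le(3/4)^5<1/4$.

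\subsection{Proof of Proposition \ref{prop:kl}}

Put $\delta=D(P^2)$, and let $W$ be a $\pi$-stationary transition matrix. Take $U\sim\pi$ and $X\sim W(U,\cdot)$. Given $(U,X)$, let $Y$ and $Y'$ be independent with law $P(X,\cdot)$. By reversibility, the mutual information $\mathrm I(Y;Y')$ equals $\delta$. The chain rule and data processing give
\begin{align*}
2D(WP)&=\mathrm I(U;Y)+\mathrm I(U;Y')\\
&\le\mathrm I(U;Y)+\mathrm I(U;Y'\mid Y)+\mathrm I(Y;Y')\\
&=\mathrm I(U;Y,Y')+\delta\le D(W)+\delta.
\end{align*}
The same inequality holds with $QPQ$ in place of $P$, since $D((QPQ)^2)=\delta$. Starting from $D(I)\le\log n$, induction shows that every word $W$ of length $s$ in $P$ and $QPQ$ satisfies $D(W)\le\delta+2^{-s}\log n$.

Only two of the $2^s$ words alternate. Every other word contains $P^2$ or $(QPQ)^2$, so it satisfies $D(W)\le\delta$ by \eqref{eq:dp}. Averaging over the words and using convexity completes the proof.

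\subsection{Proof of Proposition \ref{prop:f}}

Write $t=t_f(P)$ and $\mathcal E_M(\varphi)=\langle\varphi,(I-M)\varphi\rangle_\pi$. We first prove two inequalities for $M=P$:
\begin{align}
\mathcal E_M(\varphi)&\ge\frac1{2t}\,\mathrm{Var}_\pi(\varphi)&&\text{for all }\varphi,\label{eq:poincare}\\
\mathcal E_M(\varphi)&\ge\frac{c\,\ell(u)}t\,\|\varphi\|_\pi^2&&\text{if }u\ge2\text{ and }\pi(\varphi\ne0)\le u^{-2}.\label{eq:fk}
\end{align}
The second eigenvalue of $P$ satisfies $\lambda_2^t\le2d(P^t)\le1/2$. So $1-\lambda_2\ge1-2^{-1/t}\ge1/(2t)$, which is \eqref{eq:poincare}.

For \eqref{eq:fk}, let $A$ be a non-empty set with $\pi(A)\le u^{-2}$. Let $\lambda\ge1/2$ be the largest eigenvalue of the restriction of $P$ to $A$. By the Perron--Frobenius theorem, there is a corresponding left eigenvector $\nu$ that is a probability mass on $A$. Then $p:=\nu P^t(A)\ge\lambda^t$. Convexity gives $D_f(\nu P^t\|\pi)\le\varepsilon$, so $p\le\pi(A)+1/4\le1/2$. If $p\ge1/u$, then $p/\pi(A)\ge u$, and Jensen's inequality on $A$ gives
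\[
\varepsilon\ge\pi(A)f\big(p/\pi(A)\big)\ge p\,f(u)/u.
\]
Consequently
\[
p\le\min\Big\{\frac12,\ \max\Big\{\frac1u,\frac{\varepsilon u}{f(u)}\Big\}\Big\}\le e^{-c\ell(u)}.
\]
For the last inequality, use the bound $1/2$ when $\ell(u)$ is below a large constant. Otherwise use $\ell(u)\le C(1+\ln u)$ and $f(u)/u=e^{\ell(u)}-2$. Since $\lambda\ge1/2$, we get $1-\lambda\ge\frac12\ln(1/\lambda)\ge c\ell(u)/(2t)$. This proves \eqref{eq:fk}.

Now $\mathcal E_{P_g}(\varphi)=\mathcal E_P(\varphi\circ g^{-1})$, and $\mathcal E_M$ is affine in $M$. Hence \eqref{eq:poincare} and \eqref{eq:fk} hold for every $M\in\mathcal C(P)$. The rest is the spectral profile argument of \citet{GMT}.

Fix $x$, and put $h_s=M^s(x,\cdot)/\pi$ and $V_s=\mathrm{Var}_\pi(h_s)$. As $M$ is lazy and reversible,
\[
V_s-V_{s+1}=\langle h_s,(I-M^2)h_s\rangle_\pi\ge\mathcal E_M(h_s).
\]
Suppose that $V_s\ge4^{j+1}$ for some $j\ge1$, and let $\varphi=(h_s-V_s/4)_+$. Markov's inequality gives $\pi(\varphi\ne0)\le4^{-j}$. Also $\varphi^2\ge h_s^2-V_sh_s/2$, so $\|\varphi\|_\pi^2\ge V_s/2$. Since $\mathcal E_M(h_s)\ge\mathcal E_M(\varphi)$, inequality \eqref{eq:fk} with $u=2^j$ yields
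\[
0\le V_{s+1}\le\big(1-c\,\ell(2^j)/t\big)V_s.
\]
In particular $c\,\ell(2^j)\le t$. It follows that at most $Ct/\ell(2^j)$ values of $s$ have $V_s\in[4^{j+1},4^{j+2})$. Since $V_0<e^L$, only $j\le L$ can occur. By \eqref{eq:sum}, $V_s<16$ after at most $Ct\kappa_f(L)$ steps.

Choose $\eta\in(0,1)$ with $f(1\pm\eta)\le\varepsilon$. By \eqref{eq:poincare}, a further $Ct$ steps give $V_s\le\eta$ for every initial state. Reversibility and the Cauchy--Schwarz inequality then give $|M^{2s}(x,y)/\pi(y)-1|\le\eta$ for all $x,y$, so $t_f(M)\le2s$. The additional $Ct$ steps are absorbed in the constant, because $\kappa_f(L)\ge\kappa_f(\ln2)>0$.

\end{document}
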